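# Minimax Limits for Distinguishing Perfect from Useless Discrete Longitudinal Surrogate Markers with Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure of the proportion of treatment effect explained is meant to equal one for a perfect surrogate and zero for a marker that treatment does not affect. We determine how many subjects are needed to distinguish these extremes when the marker is longitudinal and the outcome is a censored event time. We assume discrete time, $d$ possible histories of covariates and marker, positivity, and a treatment effect of magnitude at least $\tau$, where $\tau$ is below an absolute constant. Dependence on the history is unrestricted. In a 1:1 randomized trial with the same censoring mechanism in both arms, the minimax sample size is of order $\tau^{-2}+\min(d^{2/3}\tau^{-4/3},\,d^{3/4}\tau^{-1})$. No redefinition of the proportion explained can improve on this. We construct a measure, depending on the sample size $n$, that can be estimated at this limit whether or not the marker is at an extreme. By contrast, the measure of Agniel and Parast has no uniformly consistent estimator once the marker has $n\log n$ trajectories. If censoring may differ between arms in an unknown way and the last marker reading is binary, the order becomes $\tau^{-2}+\min(d^{6/7}\tau^{-8/7},\,d^{7/8}\tau^{-1})$. The upper and lower bounds agree up to a factor polynomial in the number of timepoints and the inverse positivity constant.

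## 1 Introduction

Before a marker such as repeatedly measured blood glucose can stand in for a long-term clinical outcome, some study must show that it carries the effect of treatment. The usual summary is the proportion of treatment effect explained, or PTE (Freedman et al., 1992; Wang and Taylor, 2002). It has many definitions, which are designed to agree at two extremes. The PTE should be one if the outcome is independent of treatment given the marker (Prentice, 1989), and zero if treatment does not affect the marker.

Agniel and Parast (2024) defined a nonparametric PTE for a longitudinal marker and a censored event time. Their estimators rely on nuisance functions of the entire marker history being learned faster than $n^{-1/4}$. With $d$ possible histories and no further structure, cell frequencies have error of order $(d/n)^{1/2}$, so this asks for $d\ll n^{1/2}$. Because $d$ grows exponentially with the number of visits, it matters how far the requirement can be relaxed. A lower bound for their particular estimand does not settle the question, since another definition might be easier to estimate. We therefore study a problem that every definition must solve: deciding which of the two extremes holds.

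The closest results come from the literature on large contingency tables. Zeng et al. (2024) showed that a covariate-adjusted mean cannot be estimated uniformly consistently when there are $n\log n$ strata, and Tan and Syrgkanis (2026) report a matching estimator. Testing equality of two distributions at distance $\tau$ takes of order $d^{2/3}\tau^{-4/3}+d^{1/2}\tau^{-2}$ observations (Chan et al., 2014). Testing conditional independence of two binary variables takes of order $\min(d^{6/7}\tau^{-8/7},d^{7/8}\tau^{-1})+d^{1/2}\tau^{-2}$ (Canonne et al., 2018); see also Seyfried et al. (2025). Acharya et al. (2023) used related methods to distinguish cause from effect, and Huber et al. (2026) study tests of full mediation. These results leave our problem open. When events occur between visits, the survivors in the two arms need not be comparable even for a useless marker. Both extremes are then conditional independence statements, and a two-sample test does not apply.

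In this paper, we obtain matching upper and lower bounds for two designs. In a randomized trial with non-differential censoring, the exponent $2/3$ is attainable despite the intervening events. The method records whether imbalance between the arms is created when the marker is read or when events occur. Unknown differential censoring raises the exponent to $6/7$. In both designs the term $d^{1/2}\tau^{-2}$, which is unavoidable in the two testing problems above, disappears.

Several tools are borrowed. The pair statistic in Section 3.1 is from Chan et al. (2014). The four-subject statistic in Section 3.2 and the fourth-difference priors in Section 2.3 follow Canonne et al. (2018). Masking rare strata by common ones goes back to Batu et al. (2013) and Valiant (2011), and we use it in the form of Diakonikolas and Kane (2016).

## 2 Definitions and Lower Bounds

### 2.1 Setting and Definitions

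Let $G\in\{0,1\}$ denote treatment and $X$ baseline covariates. At time $k=1,\dots,t$, let $A_k$ indicate that the subject is uncensored and $Y_k$ that the subject is event-free. A marker $S_k$ is read at times $k\le t_0$, where $1\le t_0<t$. We observe $n$ independent copies of
$$
O=(X,G,A_1,Y_1,S_1,\dots,A_{t_0},Y_{t_0},S_{t_0},A_{t_0+1},Y_{t_0+1},\dots,A_t,Y_t),
$$
with observation ending at censoring or at the event. Each $S_k$ takes values in a finite set of size at least two. The set of values of $X$ is finite and may be a single point. Let $d$ be the number of values of $(X,S_1,\dots,S_{t_0})$, and put $m=\min(n,d)$.

After $(X,G)$, the record is generated in $J=2t+t_0$ steps. Each is a censoring step, an event step or a marker step. Write $\mathcal E$ and $\mathcal S$ for the sets of event and marker steps. Let $\mathcal H_j$ be the set of covariate and marker histories that have positive probability among subjects still at risk after step $j$. Thus $\mathcal H_0$ consists of values of $X$, and $|\mathcal H_j|\le d$. Histories at different steps are regarded as distinct.

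For a history $h$, define
$$
p_g(h)=\mathbb P(G=g,\text{ at risk with history }h),\qquad p=p_0+p_1,\qquad \pi=p_1/p .
$$
If $h'\in\mathcal H_j$ extends $h\in\mathcal H_{j-1}$, the transition probability in arm $g$ is $q_g(h'\mid h)=p_g(h')/p_g(h)$. At a censoring or event step, $h$ has a single extension $h^+$. We write $\gamma_g(h)$ for $q_g(h^+\mid h)$ at a censoring step and $\mu_g(h)$ at an event step. Let $w_g(h)$ be $\mathbb P(G=g\mid X=x)$ times the product of the $\gamma_g$ on the path from $x$ to $h$.

**Assumption 1 (Positivity).** For a known $\delta\in(0,1/10]$, every history and both arms satisfy $\delta\le\pi\le1-\delta$, $w_g\ge\delta$ and $\mu_g\ge\delta$.

The condition on $\mu_g$ is additional to the assumptions of Agniel and Parast. Given that condition, and for fixed $t$, the other two follow from their positivity assumptions after decreasing $\delta$. Throughout, $C$ denotes a quantity bounded by a fixed power of $t/\delta$, whose value may change from line to line.

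Under ignorable treatment and sequentially independent censoring, the effect of treatment on survival through time $t$ is
$$
\Delta=\sum_{h\in\mathcal H_J}\left\{\frac{p_1(h)}{w_1(h)}-\frac{p_0(h)}{w_0(h)}\right\}.
$$
All our results concern this functional of the observed-data law.

Call a law **perfect** if $q_1=q_0$ at every event step. Call it **useless** if $q_1=q_0$ at every marker step, so that treatment does not affect the marker's transitions among those at risk. A **calibrated measure** is a functional that, whenever $\Delta\neq0$, equals one at perfect laws and zero at useless laws. It may depend on $n$ and is unrestricted at all other laws.

The PTE of Agniel and Parast is $R=1-\Delta_S/\Delta$. The residual effect $\Delta_S$ is obtained from $\Delta$ by replacing the marker transitions of both arms with the pooled transitions $p(h')/p(h)$. At a perfect law $\Delta_S=0$, and at a useless law $\Delta_S=\Delta$. Hence $R$ is calibrated, as are the versions that take either arm's transitions as the reference.

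**Assumption 2 (Balanced design).** $\mathbb P(G=1\mid X)=1/2$, and $\gamma_1=\gamma_0$ at every censoring step.

The common censoring mechanism may be unknown and may depend on the history. Let $\mathcal M_4$ be the class of laws satisfying Assumption 1, and let $\mathcal M_2$ be the subclass that also satisfies Assumption 2. The subscripts are explained by the next two constructions. In them, $g,s,y\in\{-1,1\}$ code treatment, one bit of the last marker reading, and survival through time $t$. No event occurs before time $t$.

### 2.2 A randomized trial with no censoring

Consider a stratum of subjects whose histories agree except for the bit $s$. Give $(g,s,y)$ one of the laws
$$
P^{\rm use}=\tfrac18\left(1+\tfrac14gy\right),\qquad 
P^{\rm per}_\zeta=\tfrac18\left(1+\tfrac12\zeta gs\right)\left(1+\tfrac12\zeta sy\right),\quad \zeta=\pm1. \tag{1}
$$
The first is useless, the other two are perfect, and all three have treatment effect $1/4$. The average of the two perfect laws is $P^{\rm use}$. If $\zeta$ is drawn at random for each stratum, a single subject from a stratum therefore says nothing about which case holds. Two subjects are needed.

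### 2.3 A randomized trial with differential censoring

Now let a stratum be a value of $(X,S_1,\dots,S_{t_0-1})$, and allow censoring at time $t_0$ only. Treatment is still assigned by a fair coin. For $\zeta\in\{-2,-1,0,1,2\}$ and an auxiliary sign $u$, set
$$
\mathbb P(\text{uncensored},u\mid g)=\tfrac1{16}\left\{4+g\zeta-\tfrac18u(4\zeta+g)\right\}. \tag{2}
$$
The probability of remaining uncensored is $(4+g\zeta)/8$. Among the uncensored, the mean of $u$ is $-(4\zeta+g)/\{8(4+g\zeta)\}$. The effect of treatment on the probability that $u=1$ is therefore
$$
\beta(\zeta)=\frac{\zeta^2-1}{2(16-\zeta^2)} .
$$

We use $u$ in two ways.

- In a type I stratum, $y=u$ and $s$ is an independent fair sign. This law is useless, with effect $\beta(\zeta)$.
- In a type II stratum, $s=u$ and $y$ has conditional probability $(1+sy/2)/2$. This law is perfect, with effect $\beta(\zeta)/2$.

When $\zeta=\pm1$, each type is both perfect and useless.

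Let the *odd* distribution put mass $1/2$ on each of $\zeta=\pm1$. Let the *even* distribution put masses $1/8,3/4,1/8$ on $\zeta=-2,0,2$. Their first three moments agree. The mean of $\beta$ is $0$ under the first and $1/128$ under the second.

The useless prior is an equal mixture of type I with even $\zeta$ and type II with odd $\zeta$. The perfect prior is an equal mixture of type I with odd $\zeta$ and type II with even $\zeta$. Their mean treatment effects are $1/256$ and $1/512$. Within each type, the probability of every observable record is affine in $\zeta$. Any three subjects from a stratum therefore have the same joint law under the two priors, and four subjects are needed.

### 2.4 Lower bounds with many timepoints

For $r\in\{2,4\}$, define
$$
\rho_r=\frac1{\sqrt n}+\frac{d^{\,1-1/r}\,m^{1/(2r)}}{n}.
$$
Let $\mathrm{err}_r(\tau)$ be the infimum, over all possibly randomized tests, of
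$$
\sup_{P\text{ perfect}}P(\text{declare useless})+\sup_{P\text{ useless}}P(\text{declare perfect}),
$$
where both suprema are over laws in $\mathcal M_r$ with $|\Delta|\ge\tau$.

**Proposition 1.** *For every $\epsilon\in(0,1)$ there is $c>0$, depending only on $\epsilon$, with the following properties.*

*(i) If $0<\tau\le c\min(1,\rho_2)$, then $\mathrm{err}_2(\tau)\ge1-\epsilon$. This holds even if there is known to be no censoring.*

*(ii) If $S_{t_0}$ is binary and $0<\tau\le c\min(1,\rho_4)$, then $\mathrm{err}_4(\tau)\ge1-\epsilon$. This holds even if treatment is known to be randomized 1:1.*

The proof is in Appendix A.1. Under either condition, every estimator of every calibrated measure has worst-case mean absolute error at least $(1-\epsilon)/2$. To see this, truncate the estimate to $[0,1]$ and use it as the probability of declaring the marker perfect. Similarly, any confidence interval with uniform coverage $1-\alpha$ contains all of $[0,1]$ with worst-case probability at least $1-2\alpha-\epsilon$. This follows by declaring the marker perfect when the interval contains one.

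The particular measure $R$ reaches its limit sooner.

**Proposition 2.** *Suppose there are no baseline covariates and $d\ge n\log n$. There is an absolute $c>0$ such that, for all large $n$, every estimator satisfies $\sup_P\mathbb E|\widehat R-R|\ge c$. The supremum may be restricted to laws in $\mathcal M_2$ with no censoring and $\Delta\ge1/4$.*

Appendix A.2 deduces this from the bound of Zeng et al. (2024). For a fixed effect size, Proposition 1(i) takes hold only when $d$ is of order $n^{3/2}$. We show next that a different calibrated measure can be estimated throughout the intervening range.

## 3 Optimal Estimation and Testing

Put $\nu=n/4$ and $\lambda(h)=\nu p(h)$. Draw two independent Poisson counts with mean $\nu$, and use them as the sizes of disjoint training and evaluation samples. If their sum exceeds $n$, report the value one or the decision "perfect". By Chebyshev's inequality, this happens with probability at most $2/n$. Let $N_g(h)$ count the evaluation subjects in arm $g$ who reach $h$, and put $N=N_0+N_1$.

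Let $V(h)$ be the probability of surviving from $h$ through time $t$ under the control transitions, with censoring removed. That is, $V=1$ on $\mathcal H_J$, $V(h)=V(h^+)$ at censoring steps, and $V(h)=\sum_{h'}q_0(h'\mid h)V(h')$ at other steps.

From the training sample, estimate $q_g$ and $\pi$ by cell frequencies, with $0/0=0$, and truncate $\widehat\pi$ to $[\delta,1-\delta]$. Obtain $\widehat V$ and $\widehat w_g$ by substitution, raising $\widehat w_g$ to $\delta$ if it is smaller. These estimates need not be consistent.

### 3.1 Estimation in balanced designs

We follow two quantities through the steps:
$$
L_j=\sum_{h\in\mathcal H_j}\left\{\frac{p_1(h)}{w_1(h)}-\frac{p_0(h)}{w_0(h)}\right\}V(h),\qquad
D_j=\sum_{h\in\mathcal H_j}\psi_2\{\lambda(h)\}\{2\pi(h)-1\}^2,
$$
where $\psi_2(\lambda)=\lambda-1+e^{-\lambda}$. The first is the treatment effect accumulated by step $j$, and it runs from $L_0=0$ to $L_J=\Delta$. The second measures the imbalance between arms that is visible in pairs of subjects sharing a history. Under Assumption 2, $D_0=0$.

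Two facts drive the method:
$$
\begin{aligned}
&L_j=L_{j-1}&&\text{if $j$ is a censoring step, or if $q_1=q_0$ at step $j$;}\\
&D_j\le D_{j-1}&&\text{if $q_1=q_0$ at step $j$.}
\end{aligned}\tag{3}
$$
The first follows from the recursions for $w_g$ and $V$. For the second, a common transition leaves $\pi$ unchanged and multiplies $\lambda(h)$ by numbers $q(h'\mid h)$ that sum to at most one. Since $\psi_2$ is convex and vanishes at zero, $\psi_2(q\lambda)\le q\psi_2(\lambda)$.

In a balanced design, then, imbalance can grow only at marker steps if the marker is perfect, and only at event steps if it is useless. For $\mathcal J\in\{\mathcal S,\mathcal E\}$ and a tuning constant $a\ge1$, define
$$
I_{\mathcal J}=\sum_{j\in\mathcal J}(D_j-D_{j-1})_+,\qquad
B_{\mathcal J}=\Big|\sum_{j\in\mathcal J}(L_j-L_{j-1})\Big|+\frac{a\sqrt{d\,I_{\mathcal J}}}{n},\qquad
R_a=\frac{B_{\mathcal S}}{B_{\mathcal S}+B_{\mathcal E}} .
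$$
The estimator $\widehat R_a$ substitutes
$$
\widehat L_j=\frac1\nu\sum_{h\in\mathcal H_j}\{N_1(h)-N_0(h)\}\frac{\widehat V(h)}{\widehat w_0(h)},\qquad
\widehat D_j=\sum_{h\in\mathcal H_j}\frac{\{N_1(h)-N_0(h)\}^2-N(h)}{N(h)},
$$
again with $0/0=0$.

**Proposition 3.** *The measure $R_a$ is calibrated on $\mathcal M_2$. For every $a\geq1$ and every law in $\mathcal M_2$ with $\Delta\ne0$,*
$$
\mathbb E|\widehat R_a-R_a|\le C\left\{\frac1a+\Big(\frac{a\rho_2}{|\Delta|}\Big)^{1/2}\right\}.
$$
*If $\tau\ge\rho_2$, the choice $a=(\tau/\rho_2)^{1/3}$ gives error at most $C(\rho_2/\tau)^{1/3}$ uniformly over $|\Delta|\ge\tau$. Consequently $\mathrm{err}_2(\tau)\le C(\rho_2/\tau)^{1/3}$.*

The proof is in Appendix C.1. Errors in $\widehat V$ and $\widehat w_0$ bias $\widehat L_j$ only in proportion to the imbalance between the arms. When the imbalance is large enough to matter, it is also large enough to be located, and the second term of $B_{\mathcal J}$ outweighs the bias.

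That second term is at most $Ca(d/n)^{1/2}$, because $D_j\le\nu$. It therefore vanishes for a fixed law and fixed $a$ as $n$ grows. With one reading, no covariates and no earlier events, the limit of $R_a$ is one of the proportions of Wang and Taylor (2002), whenever that proportion lies in $[0,1]$.

### 3.2 Testing in general designs

Without Assumption 2, imbalance can also come from treatment assignment or censoring, so we work within histories. For $j\in\mathcal E$ and $h\in\mathcal H_{j-1}$, let $Y$ indicate survival through step $j$, and put
$$
\sigma(h)=\operatorname{cov}(G,Y\mid h)=\pi(h)\{1-\pi(h)\}\{\mu_1(h)-\mu_0(h)\},\qquad
\omega(h)=\frac{V(h^+)}{w_1(h)\{1-\pi(h)\}} .
$$
Let $\widehat\omega$ be the training estimate of $\omega$. Our first statistic is a weighted log-rank statistic, stratified by history:
$$
\widetilde\Delta=\frac1\nu\sum_{j\in\mathcal E}\sum_{h\in\mathcal H_{j-1}}\widehat\omega(h)\sum_{i\text{ at }h}\{G_i-\bar G(h)\}Y_i ,
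$$
where the inner sum and the mean $\bar G(h)$ are over the evaluation subjects at $h$.

For the second statistic, let $U(h)$ be the average of
$$
\tfrac14(G_{i_1}-G_{i_2})(Y_{i_1}-Y_{i_2})(G_{i_3}-G_{i_4})(Y_{i_3}-Y_{i_4})
$$
over ordered quadruples of distinct evaluation subjects at $h$, and set
$$
\widehat Q_j=\sum_{h\in\mathcal H_{j-1}}\{N(h)-3\}_+U(h).
$$
Declare the marker useless if $|\widetilde\Delta|>a/\sqrt n$ or $\max_{j\in\mathcal E}\widehat Q_j>a\sqrt m$, and perfect otherwise.

**Proposition 4.** *For $a\ge1$, this test errs with probability at most $Ca^{-1/2}$ at every perfect law in $\mathcal M_4$, and at every useless law in $\mathcal M_4$ with $|\Delta|\ge2a\rho_4$.*

The proof is in Appendix C.2. Neither the propensity score nor the censoring mechanism needs to be known.

### 3.3 Required sample size

Let $n_r$ be the smallest sample size at which $\mathrm{err}_r(\tau)\le1/4$. Solving $\rho_r\asymp\tau$ in Propositions 1, 3 and 4 gives our main conclusion.

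**Corollary.** *For $\tau$ below an absolute constant,*
$$
n_2\asymp\frac1{\tau^2}+\min\left(\frac{d^{2/3}}{\tau^{4/3}},\frac{d^{3/4}}{\tau}\right),
$$
*and, if $S_{t_0}$ is binary,*
$$
n_4\asymp\frac1{\tau^2}+\min\left(\frac{d^{6/7}}{\tau^{8/7}},\frac{d^{7/8}}{\tau}\right).
$$
*The constants in the lower bounds are absolute. Those in the upper bounds are polynomial in $t/\delta$.*

For fixed $t$ and $\delta$, the extremes can thus be separated at effects of order $n^{-1/2}$ exactly when $d=O(n^{2/3})$ in balanced designs, and exactly when $d=O(n^{4/7})$ in the second case. At these boundaries, the nuisance error $(d/n)^{1/2}$ is of order $n^{-1/6}$ and $n^{-3/14}$. For this task, the customary $n^{-1/4}$ can be relaxed to those rates and no further.

## 4 Example: A Binary Marker

Suppose a marker is recorded as high or low at each of $t_0$ visits, with no covariates and $t=t_0+1$. Fix $\delta$ and a small $\tau$. Here $d=2^{t_0}$, so up to factors polynomial in $t_0$,
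$$
n_2\asymp2^{2t_0/3},\qquad n_4\asymp2^{6t_0/7}.
$$
Exponential growth is unavoidable even in an uncensored randomized trial, where estimating $\Delta$ itself requires only a difference of two proportions. Table 1 expresses the results as numbers of visits.

**Table 1.** Number of binary readings that $n$ subjects can support in the worst case, to leading order.

| Task | Design | Readings |
|---|---|---|
| Meet the $n^{-1/4}$ requirement with cell frequencies | Either | $\frac12\log_2 n$ |
| Estimate $R$ consistently by any method | Balanced | at most $\log_2 n$ |
| Distinguish perfect from useless | General | $\frac76\log_2 n$ |
| Distinguish perfect from useless, or estimate some calibrated measure | Balanced | $\frac32\log_2 n$ |

## 5 Discussion

We have determined the sample size needed for the weakest useful conclusion about a discrete longitudinal surrogate. In a balanced trial with a small fixed effect, no better estimator of the Agniel–Parast measure can handle $n\log n$ marker trajectories. Changing the measure extends the range to $d=o(n^{3/2})$ for fixed $t$, and no calibrated measure can be estimated once $d\ge n^{3/2}$. The extension has a cost in interpretation. Between the extremes, $R_a$ depends on $n$ and reflects imbalance as well as shares of the treatment effect. In general designs we have constructed only a test.

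These are worst-case results with unrestricted dependence on the history. An unrestricted continuous marker contains the discrete models for every $d$, so some structural assumption is needed even to separate the extremes. Smoothness or Markov assumptions may lower the sample sizes considerably, and we have not determined the rates under them. We have also not optimized the constants or studied finite-sample performance, so the formulas should not be used directly to plan a trial.

# APPENDIX

## A Lower Bounds: Proofs for Section 2

### A.1 Proof of Proposition 1

Write $\rho'=d^{1-1/r}m^{1/(2r)}/n$. It suffices to treat separately the ranges $\tau\le cn^{-1/2}$ and $\tau\le c\min(1,\rho')$.

**The parametric range.** Use a single stratum, no censoring, and the laws
$$
\tfrac18(1+2\tau gs)(1+\tfrac12sy),\qquad \tfrac18(1+\tfrac12sy+\tau gy).
$$
For $\tau\le1/8$, both lie in $\mathcal M_2$ and have $\Delta=\tau$. The first is perfect and the second is useless. Their probabilities differ by $\tau/4$ at each of eight points, and those of the second exceed $1/32$. Their $\chi^2$ divergence is therefore at most $16\tau^2$. By Pinsker's inequality, the $n$-sample laws are within total variation $(8n)^{1/2}\tau$, which is at most $\epsilon$ for small $c$.

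If $n$ or $d$ is bounded by a constant depending on $\epsilon$, then $\min(1,\rho')$ is at most a constant times $n^{-1/2}$. We may therefore assume that both are large.

**The priors.** For $r=2$, group the values of $S_{t_0}$ into pairs, discarding one value if necessary. A stratum specifies $X$, the earlier readings and a pair, and $s$ specifies the member of the pair. For $r=4$, use the strata of Section 2.3. In each case there are at least $d/3$ strata. We use $K+1$ of them, where $K=\lfloor d/4\rfloor$, and make stratum membership independent of $G$.

Let $\Pi_0$ and $\Pi_1$ be the useless and perfect priors on the law within a stratum, taken from (1) if $r=2$ and from Section 2.3 if $r=4$. They give the same joint law to any $r-1$ subjects. Each has mean treatment effect at least $1/512$.

Let $P_*$ be the law under which $g,s,y$ are independent fair signs. It has no censoring if $r=2$, and independent censoring with probability $1/2$ at time $t_0$ if $r=4$. This law is both perfect and useless, and has effect zero. It gives probability at least $1/16$ to every record possible under the priors.

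For a small $\eta\in(0,1)$, put
$$
m'=\min(n,K),\qquad \kappa=\frac{m'}{2K},\qquad \ell=\min\left\{\eta\Big(\frac{m'}{K^2}\Big)^{1/(2r)},\ \frac nK\right\}\le1 .
$$
Under hypothesis $i\in\{0,1\}$, give one stratum weight $2n$ and law $P_*$. Treat the other $K$ strata independently. With probability $\kappa$, a stratum is *common*, with weight $1$ and law $P_*$. Otherwise it is *rare*, with weight $\ell$ and a law drawn from $\Pi_i$. Normalizing the weights gives a law for $O$ that is useless if $i=0$ and perfect if $i=1$.

This law lies in $\mathcal M_r$. Under (1), $w_g=1/2$, $\mu_g\ge1/4$ and $\pi\in[1/4,3/4]$. Under (2), $w_g\ge1/8$ and $\mu_g\ge1/4$. There $\pi=(4+\zeta)/8$ after censoring, and
$$
\pi=\frac12+\frac{\zeta-u/8}{8-u\zeta}\in[3/16,13/16]
$$
once $u$ is observed.

**The treatment effect.** The number of common strata has mean and variance at most $n/2$. Since $K\ell\le n$, the total weight is at most $4n$ with probability at least $1-2/n$.

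The effects of the $K$ strata are independent, lie in $[-1,1]$, and have mean at least $1/1024$. By Chebyshev's inequality, their sum is at least $K/2048$ with probability $1-O(1/K)$. Only rare strata have nonzero effects, and $\Delta$ is the weighted average of the stratum effects. Hence, with probability $1-O(1/n+1/d)$,
$$
\Delta\ge\frac{K\ell}{8192\,n}\ge 2^{-16}\eta\min(1,\rho'), \tag{4}
$$
where we used $K\ge d/8$ and $m'\ge m/8$.

**Indistinguishability.** Suppose each stratum supplies a Poisson number of subjects with mean equal to its weight. The strata are then independent under each prior. In any one of the $K$ random strata, an ordered list $o$ of $v$ records has probability
$$
M_i(o)=\frac1{v!}\left\{\kappa e^{-1}P_*^{\otimes v}(o)+(1-\kappa)e^{-\ell}\ell^v\int P^{\otimes v}(o)\,d\Pi_i(P)\right\}.
$$
The two integrals agree for $v<r$. For every $v$, their squared differences sum over $o$ to at most $2$. Bounding $M_0$ below by its first term gives
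$$
\chi^2(M_1,M_0)\le\sum_{v\ge r}\frac{2e\,16^v\ell^{2v}}{\kappa\,v!}\le\frac{2e^{17}\ell^{2r}}{\kappa}.
$$
The stratum of weight $2n$ has the same law under both hypotheses. The Kullback–Leibler divergence between the complete experiments is thus at most
$$
4e^{17}K^2\ell^{2r}/m'\le4e^{17}\eta^{2r}.
$$
Choose $\eta$ so that their total variation distance is at most $\epsilon/2$.

The Poisson experiment contains at least $n$ subjects with probability at least $1-2/n$. Given the weights, the stratum laws and the total count, the first $n$ subjects in a random ordering are an independent sample from the normalized law. Any test for $n$ subjects can be applied to them. If $\tau$ is at most the right side of (4), we conclude that
$$
\mathrm{err}_r(\tau)\ge1-\epsilon/2-O(1/n+1/d)\ge1-\epsilon .\qquad\square
$$

### A.2 Proof of Proposition 2

We use Theorem 2 of Zeng et al. (2024). Let $Z$ take $d'\lesssim n\log n$ values, let $G$ and $Y$ be binary, and suppose $\mathbb P(G=1\mid Z)\in[1/4,3/4]$. The theorem states that the minimax mean squared error for
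$$
\vartheta=\mathbb E\{\mathbb E(Y\mid Z,G=1)\}
$$
is at least a constant times $\{d'/(n\log n)\}^2+1/n$. Take $d'=\lfloor(n\log n-1)/2\rfloor$, so that this risk is bounded away from zero.

Transform each record independently as follows.

1. Replace $Y$ by $GY$.
2. With probability $1/2$, replace $(G,Y)$ by $(1-G,1-Y)$. Let the marker consist of $Z$ and an indicator of this replacement.
3. With probability $1/2$, replace $Y$ by a fair coin.
4. With probability $3/4$, replace the whole record by one with a reserved marker value, a fair $G$, and $\mathbb P(Y=1\mid G)=1/4+G/2$.

Encode the $2d'+1\le d$ marker values as trajectories. Take $Y_t=Y$, with no earlier events and no censoring.

Treatment is now a fair coin. The final survival probabilities, and the values of $\pi$ before the last step, lie in $[1/4,3/4]$. After the last step, $\pi\in[1/10,9/10]$. The law therefore belongs to $\mathcal M_2$. Its treatment effect is $\Delta=3/8+\Delta'/4$, where $\Delta'$ is the effect after step 3 and $|\Delta'|\le1/2$. Hence $\Delta\ge1/4$.

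Without early events or censoring, $\Delta_S$ is the average of $\mu_1-\mu_0$ over the pooled marker distribution. This gives $\Delta_S=(3+\vartheta)/8$. It follows that $|R|\le1$ and $\vartheta=8\Delta(1-R)-3$.

The estimator $\widehat\Delta=2n^{-1}\sum_i(2G_i-1)Y_i$ is bounded and has mean squared error at most $4/n$. Truncate $\widehat R$ to $[-1,1]$ and substitute both estimators in the formula for $\vartheta$. The resulting mean squared error is at most an absolute constant times $\mathbb E|\widehat R-R|+1/n$. The claim follows. $\square$

## B Nuisance Functions and Within-History Statistics

In Appendices B and C we suppose that enough subjects are always available for the two Poisson samples. This changes the output with probability at most $2/n$. For each $j$, the subjects at different histories in $\mathcal H_j$ then form independent Poisson samples.

**Lemma 1.** *Under Assumption 1, for every $j$ and each $f\in\{\pi,w_0,w_1,V\}$,*
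$$
\sum_{h\in\mathcal H_j}\lambda(h)\,\mathbb E\{\widehat f(h)-f(h)\}^2\le Cd .
$$

*Proof.* Let $d_h$ be the number of extensions of $h$, and put
$$
e_g(h)=\sum_{h'}|\widehat q_g(h'\mid h)-q_g(h'\mid h)| .
$$
Given $v\ge1$ training subjects in arm $g$ at $h$, Cauchy–Schwarz bounds the mean of $e_g(h)^2$ by $d_h/v$. If $v=0$, then $e_g(h)\le1$. In both cases the conditional mean is at most $2d_h/(v+1)$.

The count $v$ is Poisson with mean at least $\delta\lambda(h)$, so $\mathbb E(v+1)^{-1}\le1/\{\delta\lambda(h)\}$. Since $\sum_{h\in\mathcal H_i}d_h\le d$, for every $i<J$ we have
$$
\sum_{h\in\mathcal H_i}\lambda(h)\,\mathbb Ee_g(h)^2\le2d/\delta. \tag{5}
$$
The same argument gives $\lambda(h)\mathbb E\{\widehat\pi(h)-\pi(h)\}^2\le2$, which proves the claim for $\pi$.

The function $w_g$ is a product of factors in $[0,1]$. Its error at $h$ is at most the error of $\widehat\pi$ at the baseline history plus the sum of $e_g$ over the predecessors of $h$. The successors in $\mathcal H_j$ of any history $u$ have total $\lambda$ at most $\lambda(u)$. Cauchy–Schwarz and (5) give the bound $2(J+1)^2d/\delta$.

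For $V$, let
$$
\Gamma(u\mid h)=\frac{p_0(u)w_0(h)}{p_0(h)w_0(u)}
$$
when $u$ equals or succeeds $h$, and let it be zero otherwise. This is the product of the control transitions from $h$ to $u$ with censoring omitted. Therefore $\sum_{u\in\mathcal H_i}\Gamma(u\mid h)\le1$, and Assumption 1 gives $\lambda(h)\Gamma(u\mid h)\le\delta^{-2}\lambda(u)$.

Since $0\le\widehat V\le1$, iterating the recursion for $V$ yields, for $h\in\mathcal H_j$,
$$
|\widehat V(h)-V(h)|\le\sum_{i=j}^{J-1}\sum_{u\in\mathcal H_i}\Gamma(u\mid h)\,e_0(u).
$$
The square of the right side is at most $J\sum_{i,u}\Gamma(u\mid h)e_0(u)^2$. Multiply by $\lambda(h)$ and sum over $h$, noting that each $u$ arises from only one $h$. Then (5) gives the bound $2J^2d/\delta^3$. $\square$

For a Poisson variable $N$ with mean $\lambda$, write $\psi_r(\lambda)=\mathbb E(N-r+1)_+$. This agrees with the earlier definition of $\psi_2$.

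**Lemma 2.** *Fix $j$ and $r\in\{2,4\}$. Let $\xi$ be a symmetric function of $r/2$ records with $|\xi|\le1$, and let $\theta(h)$ be its mean for independent subjects at $h\in\mathcal H_j$. Let $U(h)$ average the product of two copies of $\xi$, evaluated on disjoint groups of evaluation subjects at $h$. Put*
$$
\widehat Q=\sum_h\{N(h)-r+1\}_+U(h),\qquad Q=\sum_h\psi_r\{\lambda(h)\}\theta(h)^2 .
$$

*(a) $\mathbb E\widehat Q=Q$ and $\operatorname{var}\widehat Q\le C(m+Q)$.*

*(b) If random variables $\varepsilon(h)$ satisfy $|\varepsilon(h)|\le C$ and $\sum_h\lambda(h)\mathbb E\varepsilon(h)^2\le Cd$, then*
$$
\mathbb E\sum_h\lambda(h)|\theta(h)\varepsilon(h)|\le C\{(dQ)^{1/2}+d^{1-1/r}Q^{1/r}\}.
$$

*Proof.* (a) Suppress $h$. Given $N\ge r$, $U$ is a U-statistic with mean $\theta^2$. The conditional mean of its kernel given one record is at most $|\theta|$ in absolute value, because one copy of $\xi$ does not involve that record.

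Two random $r$-subsets of the subjects share exactly one member with probability at most $r^2/N$. They share two or more with probability at most $C/N^2$. Hence $\operatorname{var}(U\mid N)\le C(\theta^2/N+1/N^2)$, and
$$
\mathbb E\operatorname{var}\{(N-r+1)_+U\mid N\}\le C\{\psi_r(\lambda)\theta^2+\mathbb P(N\ge r)\}.
$$
The Poisson Poincaré inequality, $\operatorname{var}f(N)\le\lambda\mathbb E\{f(N+1)-f(N)\}^2$, gives
$$
\operatorname{var}(N-r+1)_+\le\lambda\mathbb P(N\ge r-1)=\mathbb E\{N1(N\ge r)\}\le r\psi_r(\lambda). \tag{6}
$$
The variance of the conditional mean is thus at most $r\psi_r(\lambda)\theta^2$. Sum over the independent histories, and use
$$
\sum_h\mathbb P\{N(h)\ge r\}\le\sum_h\min\{1,\lambda(h)\}\le m .
$$

(b) The last two relations in (6) imply $\psi_r(\lambda)\ge\min(\lambda,\lambda^r)/(e\,r!)$. For histories with $\lambda\ge1$, Cauchy–Schwarz therefore bounds the contribution by $C(dQ)^{1/2}$. For the others, Hölder's inequality and $|\theta|^r\le\theta^2$ give
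$$
\sum_{\lambda<1}\lambda|\theta|\le d^{1-1/r}\Big(\sum_{\lambda<1}\lambda^r\theta^2\Big)^{1/r}\le Cd^{1-1/r}Q^{1/r}.\qquad\square
$$

## C Upper Bounds: Proofs for Section 3

### C.1 Proof of Proposition 3

Put $I=I_{\mathcal S}+I_{\mathcal E}$ and $B=B_{\mathcal S}+B_{\mathcal E}$. By Assumption 2 and (3), censoring steps leave $L_j$ unchanged and cannot increase $D_j$. Since $L_0=D_0=0$ and $L_J=\Delta$,
$$
\max_jD_j\le I,\qquad B\ge|\Delta|+a\sqrt{dI}/n. \tag{7}
$$
Also by (3), $B_{\mathcal S}=0$ at useless laws and $B_{\mathcal E}=0$ at perfect laws. Thus $R_a$ is calibrated.

Apply Lemma 2 with $r=2$ and $\xi=2G-1$. Then $\theta=2\pi-1$, $\widehat Q=\widehat D_j$ and $Q=D_j$. Part (a) and (7) give $\mathbb E|\widehat I_{\mathcal J}-I_{\mathcal J}|\le C(m+I)^{1/2}$. Using $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and Jensen's inequality, we obtain
$$
\mathbb E\big|\widehat I_{\mathcal J}^{1/2}-I_{\mathcal J}^{1/2}\big|\le C(m^{1/4}+I^{1/4}). \tag{8}
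$$

Because $w_1=w_0$, we have $L_j=\nu^{-1}\sum_h\lambda\theta V/w_0$. Given the training sample, $\widehat L_j$ has mean $\nu^{-1}\sum_h\lambda\theta\widehat V/\widehat w_0$ and variance at most $1/(\delta^2\nu)$. By Lemma 1, the errors $\varepsilon=\widehat V/\widehat w_0-V/w_0$ meet the conditions of Lemma 2(b). Hence
$$
\mathbb E|\widehat L_j-L_j|\le C\big(n^{-1/2}+\sqrt{dI}/n\big). \tag{9}
$$

Combining (8) and (9),
$$
\mathbb E|\widehat B_{\mathcal J}-B_{\mathcal J}|
\le C\left(a\rho_2+\frac{\sqrt{dI}}n+\frac{a\sqrt d\,I^{1/4}}n\right)
\le C\left\{a\rho_2+\frac Ba+(a\rho_2B)^{1/2}\right\},
$$
where the second inequality uses (7) and $\sqrt d/n\le\rho_2$.

The identity
$$
B(\widehat R_a-R_a)=(1-\widehat R_a)(\widehat B_{\mathcal S}-B_{\mathcal S})-\widehat R_a(\widehat B_{\mathcal E}-B_{\mathcal E})
$$
holds even if the estimated denominator is zero. Put $x=a\rho_2/|\Delta|$. Since $B\ge|\Delta|$ and $0\le\widehat R_a\le1$,
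$$
\mathbb E|\widehat R_a-R_a|\le C(a^{-1}+x+x^{1/2}).
$$
This proves the stated bound when $x\le1$, and the bound is trivial when $x>1$. The probability $2/n$ of exhausting the sample is absorbed because $x\ge n^{-1/2}$.

Finally, declare the marker perfect when $\widehat R_a>1/2$. Markov's inequality gives the bound on $\mathrm{err}_2(\tau)$. $\square$

### C.2 Proof of Proposition 4

Apply Lemma 2 on $\mathcal H_{j-1}$ with $r=4$ and $\xi=(G-G')(Y-Y')/2$. Then $\theta=\sigma$, and $\widehat Q_j$ has mean $Q_j=\sum_h\psi_4(\lambda)\sigma^2$ and variance at most $C(m+Q_j)$.

The inner sum in $\widetilde\Delta$ equals $(N-1)_+$ times the sample covariance at $h$. Given $N\ge2$, this covariance is a U-statistic with kernel $\xi$, mean $\sigma$ and variance at most $2/N$. Also, $\operatorname{var}(N-1)_+\le\lambda$ by (6). The inner sum therefore has mean $\psi_2(\lambda)\sigma$ and variance at most $3\lambda$.

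Histories are independent within each step, and $0\le\widehat\omega\le\delta^{-2}$. Applying Minkowski's inequality across the event steps, we obtain
$$
\mathbb E(\widetilde\Delta\mid\text{training})=\frac1\nu\sum_{j\in\mathcal E}\sum_{h\in\mathcal H_{j-1}}\psi_2(\lambda)\,\sigma\,\widehat\omega,\qquad
\operatorname{var}(\widetilde\Delta\mid\text{training})\le\frac Cn. \tag{10}
$$

**Perfect laws.** Here $\sigma=0$ everywhere, so all the statistics have mean zero. Chebyshev's inequality and a union bound show that the error probability is at most $C/a^2$. Exhausting the sample causes no error in this case.

**Useless laws.** Suppose first that $Q_j\ge2a\sqrt m$ for some $j\in\mathcal E$. Then
$$
\mathbb P(\widehat Q_j\le a\sqrt m)\le\frac{C(m+Q_j)}{Q_j^2}\le\frac Ca .
$$

Suppose instead that $Q_j<2a\sqrt m$ for every $j\in\mathcal E$. By (3), $L_j$ changes only at event steps. At such a step $V(h)=\mu_0(h)V(h^+)$, so the control part of $L_j$ is unchanged and
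$$
L_j-L_{j-1}=\sum_{h\in\mathcal H_{j-1}}\frac{p_1(h)}{w_1(h)}\{\mu_1(h)-\mu_0(h)\}V(h^+)=\frac1\nu\sum_{h\in\mathcal H_{j-1}}\lambda\,\sigma\,\omega .
$$
These increments sum to $\Delta$. By (10), the conditional bias of $\widetilde\Delta$ is therefore $\nu^{-1}\sum_{j,h}\lambda\sigma\varepsilon$, where
$$
\varepsilon=\widehat\omega\,\psi_2(\lambda)/\lambda-\omega .
$$

We check the conditions of Lemma 2(b). Assumption 1 gives $\lambda(h)\le\lambda(h^+)/\delta$. Lemma 1 then implies $\sum_h\lambda\,\mathbb E(\widehat\omega-\omega)^2\le Cd$ at each event step. Moreover,
$$
0\le1-\psi_2(\lambda)/\lambda\le\min(1,1/\lambda),
$$
so $\lambda\{1-\psi_2(\lambda)/\lambda\}^2\le1$. Thus $|\varepsilon|\le\delta^{-2}$ and $\sum_h\lambda\mathbb E\varepsilon^2\le Cd$.

Lemma 2(b) and (10) now give
$$
\mathbb E|\widetilde\Delta-\Delta|\le C\left\{\frac1{\sqrt n}+\frac{a^{1/2}d^{1/2}m^{1/4}+a^{1/4}d^{3/4}m^{1/8}}{n}\right\}\le Ca^{1/2}\rho_4,
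$$
where we used $m\le d$. If $|\Delta|\ge2a\rho_4$, then $|\widetilde\Delta|\le a/\sqrt n$ forces $|\widetilde\Delta-\Delta|\ge a\rho_4$. By Markov's inequality, this has probability at most $Ca^{-1/2}$.

Finally, $2a/\sqrt n\le|\Delta|\le1$, so the probability of exhausting the sample is at most $2/n\le a^{-2}$. $\square$
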